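# On the Query Complexity of Likelihoods and Normalizing Constants under Score Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model gives access to the scores of a distribution at every noise level, but not to its density. We study how many score queries are needed to evaluate the log-density at a typical point, or a log-normalizing constant, to accuracy $\epsilon$ in dimension $d$. For general distributions, the best available bound is the Monte Carlo rate $\tilde O(d/\epsilon^2)$. Assuming only a finite second moment and scores with inverse-polynomial $L^2$ error, we show that $\tilde O(\min\{d/\epsilon,\ d^{3/2}\})$ queries suffice. The second bound depends only polylogarithmically on $\epsilon$. We also prove that $\tilde\Omega(d)$ queries are necessary at constant accuracy, even for well-conditioned Gaussians. Thus the linear dependence on the dimension is intrinsic, while the Monte Carlo dependence on the accuracy is not.

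## 1 Introduction

Let $\mu$ be a probability measure on $\mathbb R^d$, and let $p_t$ be the density of $\mu*\mathcal N(0,tI)$. This paper is about evaluating

$$\log p_\delta(x)\qquad\text{from queries to}\qquad s_t=\nabla\log p_t,\quad t\ge\delta, \tag{1}$$

at a point $x$ drawn from $p_\delta$, where $\delta>0$ is a small noise level. This is the computation behind the likelihoods reported for diffusion models [SSK+21, KBV23]. It also covers free energy estimation with diffusion samplers [GTC25]: if $\mu$ has density $e^{-V}/Z$, then one value of the density and one value of $V$ determine $Z$.

Scores give differences of $\log p_t$ between points at the same noise level. Moving between noise levels requires the divergence of the score, which is the trace of a $d\times d$ matrix. The usual estimators replace this trace by a random quadratic form [Hut89, GCB+19, SSK+21], or remove it by Gaussian integration by parts [KBV23]. Either choice leads to a Monte Carlo average.

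The existing guarantees reflect this. Chewi, Kalavasis, Mehrotra and Montasser [CKMM25] reduce density estimation at typical points to score estimation, using $\mathrm{poly}(d)/\epsilon^2$ calls. Guo, Tao and Chen [GTC25] estimate $Z$ from a reverse diffusion whose path-space KL error is of order $\epsilon^2$. With the discretization bound of [BDDD24], this takes $\tilde O(d/\epsilon^2)$ calls. When only $V$ and $\nabla V$ can be queried, $d^{1-o(1)}/\epsilon^{2-o(1)}$ calls are in fact necessary [GLL20].

The situation for sampling is different. Scores allow polylogarithmic dependence on the accuracy [CCDR26], and the known lower bound is $\tilde\Omega(\sqrt d)$ [XP26]. It is therefore natural to ask which of the two factors in $d/\epsilon^2$ is unavoidable for (1). We show that the factor $d$ is unavoidable and the factor $\epsilon^{-2}$ is not.

Our main observation concerns the Jacobians of the score along a noising path. After a known correction, they form a matrix martingale. Its squared increments in the *nuclear* norm sum to $\tilde O(d^2)$ for every $\mu$. This is the norm that governs trace estimation at a faster than Monte Carlo rate.

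**Our Contributions.**

1. We evaluate (1) to accuracy $\epsilon$ with $\tilde O(d/\epsilon)$ queries (Theorem 1). No smoothness, log-concavity or isoperimetry is assumed.
2. Under the same assumptions, we give an estimator that uses $\tilde O(d^{3/2})$ queries, with polylogarithmic dependence on $1/\epsilon$ (Theorem 2). Both bounds extend to normalizing constants (Corollary 3.1).
3. We prove that $\tilde\Omega(d)$ queries are necessary for both problems (Theorem 3). At constant or inverse-polylogarithmic accuracy, the query complexity is therefore $\tilde\Theta(d)$.

### 1.1 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The letters $c,C$ denote positive universal constants. We set $\ell_t=\log p_t$ and $H_t=\nabla^2\ell_t$.

Errors are measured by
$$\operatorname{err}(\chi):=\mathbb E\min\{|\chi|,1\}.$$
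This quantity is subadditive, and $\mathbb P(|\chi|>a)\le \operatorname{err}(\chi)/a$ for $0<a\le1$.

A query is a pair $(t,y)$, and its answer is $\hat s_t(y)$ for a fixed measurable function $\hat s$. Arithmetic on real numbers is exact.

**Assumption 1.1.** For known $R$ and $\epsilon_{\rm sc}\in(0,1)$:

(a) $\mathbb E_\mu|X|^2\le R^2$;

(b) $t\,\mathbb E_{p_t}|\hat s_t-s_t|^2\le\epsilon_{\rm sc}^2$ for every $t\ge\delta$.

Given $\epsilon\in(0,1/2)$, define
$$K=\max\Big\{1,\Big\lceil\log_2\frac{16R^2}{\delta\epsilon^2}\Big\rceil\Big\},\qquad T=2^K\delta,\qquad L=\log\frac{3Kd}{\epsilon}.$$
The notation $\tilde O$ hides powers of $K$ and $L$. Our upper bounds require
$$\epsilon_{\rm sc}\le c\,\big(\epsilon/(KL^2d)\big)^6. \tag{2}$$

## 2 Results for Likelihood Evaluation

Both estimators run a Brownian motion from $x$ at time $\delta$ up to time $T$. Its position at time $t$ has law $p_t$. They estimate the change of $\ell_t$ along this path over each of the $K$ *octaves* $[2^j\delta,2^{j+1}\delta]$. The output $\hat\ell$ is the $\mathcal N(0,TI)$ log-density of the endpoint, minus the $K$ estimated changes.

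Rescaling space by $\sigma$ and time by $\sigma^2$ preserves these changes and preserves Assumption 1.1(b). So it suffices to describe the octave $[1,2]$.

Fix an integer $n$, and let $\eta=1/n$ and $t_k=1+k\eta$. Starting from $Y_0\sim p_1$, set $Y_{k+1}=Y_k+W_k$ with independent $W_k\sim\mathcal N(0,\eta I)$. The change to be estimated is

$$D=\ell_2(Y_n)-\ell_1(Y_0)=\sum_{k=0}^{n-1}\underbrace{\big[\ell_{t_{k+1}}(Y_k)-\ell_{t_k}(Y_k)\big]}_{\text{time move}}+\sum_{k=0}^{n-1}\underbrace{\big[\ell_{t_{k+1}}(Y_{k+1})-\ell_{t_{k+1}}(Y_k)\big]}_{\text{space move}}. \tag{3}$$

The time moves involve $\partial_t\ell_t=\frac12(\operatorname{tr}H_t+|s_t|^2)$. For a unit vector $v$, we approximate $H_t(y)v$ with two queries:

$$\widehat{H_t(y)v}=\frac{\hat s_{t+\rho^2}(y+\rho G+\rho v)-\hat s_{t+\rho^2}(y+\rho G)}{\rho},\qquad \rho=\frac{\sqrt{\epsilon_{\rm sc}}}{d}. \tag{4}$$

Other vectors are handled by scaling. Here $G$ is a fresh standard Gaussian vector. It prevents an adaptively chosen $v$ from steering the query into a region where $\hat s$ is inaccurate.

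### 2.1 Randomized Midpoints with Multilevel Traces

Let $n$ be a power of two. We estimate each space move by an antithetic randomized midpoint rule [Hab67]; randomized midpoints were introduced to sampling in [SL19]. With independent $\alpha_k\sim U[0,1]$, let

$$A_k=\tfrac12\big\langle s_{t_{k+1}}(Y_k+\alpha_kW_k)+s_{t_{k+1}}(Y_k+(1-\alpha_k)W_k),\ W_k\big\rangle .$$

For the time moves, write $s_k=s_{t_k}(Y_k)$ and define
$$u_k=Y_k+t_ks_k-Y_n,\qquad M_k=t_k^2H_{t_k}(Y_k)+t_kI+u_ku_k^\top .$$
Then
$$\eta\,\partial_t\ell_{t_k}(Y_k)=B_k+w_k\operatorname{tr}M_k,\qquad B_k=\frac\eta2\Big(|s_k|^2-\frac{|u_k|^2+t_kd}{t_k^2}\Big),\quad w_k=\frac{\eta}{2t_k^2}. \tag{5}$$

The matrices $M_k$ vary slowly in the following sense.

**Proposition 2.1.** *For every $\mu$ and all indices $0\le k_0<\dots<k_r\le n$,*
$$\sum_{i=1}^r\mathbb E\|M_{k_i}-M_{k_{i-1}}\|_*^2\le 90\,d^2\log(3d).$$

To use this bound, we estimate traces of increments on a binary tree. For $1\le k<n$, let $m_k$ be the largest power of two dividing $k$, and let $\Delta_k=M_k-M_{k-m_k}$. Set $m_0=n$ and $\Delta_0=M_0$. Deleting the binary digits of $j$ one at a time shows that $M_j=\sum_{k:\,k\le j<k+m_k}\Delta_k$. Hence

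$$\sum_{k=0}^{n-1}w_k\operatorname{tr}M_k=\sum_{k=0}^{n-1}\omega_k\operatorname{tr}\Delta_k,\qquad \omega_k=\sum_{j=k}^{k+m_k-1}w_j\le\eta m_k. \tag{6}$$

Each trace is estimated by Hutch++ [MMMW21]. For a symmetric matrix $A$ and $m<d$, the estimate $\mathrm{Tr}_m(A)$ is formed as follows.

1. Draw a standard Gaussian matrix $\Omega\in\mathbb R^{d\times(2m+1)}$ and compute $A\Omega$.
2. Let $(q_i)$ be an orthonormal basis of the range of the result, and let $P$ project onto its orthogonal complement.
3. Draw fresh standard Gaussian vectors $g_1,\dots,g_m$, and return $\sum_i\langle q_i,Aq_i\rangle+\frac1m\sum_{i}\langle Pg_i,APg_i\rangle$.

For $m\ge d$, we sum the $d$ diagonal entries instead. In both cases at most $7m$ products are used. Our estimator of $D$ is

$$\hat D=\sum_{k=0}^{n-1}\big(A_k+B_k+\omega_k\mathrm{Tr}_{m_k}(\Delta_k)\big), \tag{RMT}$$

where all scores are replaced by $\hat s$ and all Hessian products by (4).

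**Theorem 1.** *Suppose Assumption 1.1 and (2) hold, and let $x\sim p_\delta$. Use (RMT) on every octave, with $n$ the smallest power of two above $CKL^2d/\epsilon$. Then $\operatorname{err}(\hat\ell-\log p_\delta(x))\le\epsilon$, and the number of queries is*
$$O\big(K^2L^3\,d/\epsilon\big).$$

**Remark 1.** Estimating traces of increments is the idea behind dynamic trace estimation [DM21], and its combination with a binary tree and Hutch++ is due to [WZZ22]. Those works take a bound on the increments as an input. Hutch++ has also been used for variance reduction in generative models [LDDZ25]. What is new here is the choice of path and matrices for which the required bound holds without any regularity of $\mu$.

### 2.2 High Accuracy with a Coarse Time Grid

Only the time moves require traces, and they can be taken with steps of order $1/\sqrt d$. This is the spacing familiar from annealing [LV06].

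Let $q=\lceil CL\rceil$, $n=\lceil48q\sqrt d\rceil$ and $m=72qd$. We split each space move into $m$ equal pieces. We then associate a function $g$ on $[0,1]$ with each piece and each time move.

- For a piece from $y$ to $y+w$ at time $t=t_{k+1}$, let $g(z)=\ell_t(y+zw)$. Then $g'(z)=\langle s_t(y+zw),w\rangle$.
- For a time move at $y=Y_k$, let $b=1/t_{k+1}-1/t_k$ and $1/t(z)=1/t_k+zb$. Put $g(z)=\ell_{t(z)}(y)+\frac d2\log t(z)$. With $t=t(z)$,
$$g'(z)=-\tfrac b2\big(t^2\operatorname{tr}H_t(y)+t^2|s_t(y)|^2+td\big).$$

We estimate every $g(1)-g(0)$ by applying the $q$-point Gauss–Legendre rule to $g'$. Traces are computed by applying (4) to the $d$ coordinate vectors. The estimate $\hat D$ is the sum of these values minus $\frac d2\log2$.

**Theorem 2.** *Suppose Assumption 1.1 and (2) hold, and let $x\sim p_\delta$. The estimator above satisfies $\operatorname{err}(\hat\ell-\log p_\delta(x))\le\epsilon$, and the number of queries is*
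$$O\big(KL^3\,d^{3/2}\big).$$

## 3 Results for Normalizing Constants and a Lower Bound

### 3.1 Normalizing Constants

**Corollary 3.1.** *Let $\mu$ have density $\pi=e^{-V}/Z$, where $V\in\mathcal C^1$ and $\mathbb E_\pi|\nabla V|^2\le\mathcal I$. Set $\delta=\epsilon^2/(10^4\mathcal I)$. Suppose Assumption 1.1 holds, and (2) holds for accuracy $\epsilon/40$. Suppose we are given one point whose law is within total variation distance $1/20$ of $\pi$. Then one evaluation of $V$ and $\tilde O(\min\{d/\epsilon,d^{3/2}\})$ score queries produce $\hat Z$ with*
$$\mathbb P\big(|\log\hat Z-\log Z|\le\epsilon\big)\ge3/4 .$$

**Remark 2.** The starting point needs only constant accuracy, so it can itself be generated with $\tilde O(d)$ score queries [BDDD24]. In view of [GLL20], access to scores provably improves on access to $(V,\nabla V)$ in the dependence on $\epsilon$.

### 3.2 Necessity of Linear Dependence on the Dimension

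**Theorem 3.** *Let $d\ge C$, $\delta\in(0,1/6]$ and $\epsilon_{\rm sc}\in(0,1)$. Consider a randomized algorithm that receives $x\sim p_\delta$ and makes at most $N$ adaptive queries. Suppose it estimates $\log p_\delta(x)$ within $1/20$ with probability at least $3/4$, for every $\mu=\mathcal N(0,S)$ with $I/6\preceq S\preceq5I$ and every oracle satisfying Assumption 1.1(b). Then*
$$N\ge\frac{c\,d}{\log(d/\epsilon_{\rm sc})}.$$
*The same bound holds for estimating $\log Z$ for $V(y)=\frac12y^\top S^{-1}y$, given one sample from $\mu$ and $N$ queries to $V$, $\nabla V$ and $\hat s_t$, $t>0$.*

**Remark 3.** For these Gaussians, $O(\log d)$ exact scores suffice to draw a sample with small total variation error, as the proof shows. Thus the obstruction is specific to evaluating the density.

## 4 Discussion

With inverse-polynomially accurate scores, the query complexity of likelihoods and normalizing constants lies between $\tilde\Omega(d)$ and $\tilde O(\min\{d/\epsilon,d^{3/2}\})$. This determines the dimension dependence at fixed accuracy and shows that the rate $\epsilon^{-2}$ can be avoided. We have not determined the optimal dependence on $\epsilon$: the two bounds differ by a factor $\min\{1/\epsilon,\sqrt d\}$, up to logarithms.

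There are three further limitations.

- Condition (2) is more demanding than the score accuracy needed by the Monte Carlo estimators of [CKMM25, GTC25]. We have not optimized its exponent.
- The likelihood guarantees concern a point drawn from $p_\delta$, not every point.
- Theorem 3 covers every inverse-polynomial score accuracy, but not an oracle of infinite precision.

## 5 Additional Notations

Let $\mathbb E_{t,y}$ denote expectation under the posterior of $X$, which is proportional to $e^{-|X-y|^2/(2t)}\mu(dX)$. Put
$$\xi=X-y,\qquad U=|\xi|^2,\qquad \bar\xi=\mathbb E_{t,y}\xi,\qquad \zeta=\xi-\bar\xi,$$
and let $\Sigma_t=\mathbb E_{t,y}\zeta\zeta^\top$ and $\mathcal T_t=\mathbb E_{t,y}\zeta^{\otimes3}$. Differentiation under the integral gives

$$s_t=\frac{\bar\xi}{t},\qquad H_t=\frac{\Sigma_t}{t^2}-\frac It,\qquad\nabla^3\ell_t=\frac{\mathcal T_t}{t^3},\qquad \partial_t\Sigma_t=\frac{\operatorname{Cov}_{t,y}(\zeta\zeta^\top,U)}{2t^2}, \tag{7}$$

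$$\partial_t\ell_t=\frac{\mathbb E_{t,y}U}{2t^2}-\frac d{2t},\qquad \partial_t^2\ell_t=\frac{d}{2t^2}-\frac{\mathbb E_{t,y}U}{t^3}+\frac{\operatorname{Var}_{t,y}U}{4t^4}. \tag{8}$$

If $y\sim p_t$ and $X$ is drawn from the posterior, then unconditionally $\xi\sim\mathcal N(0,tI)$. The moment bounds below follow from this fact and Jensen's inequality.

Comparing Gaussian kernels pointwise gives
$$p_\tau\le(t/\tau)^{d/2}p_t\le2p_t\qquad\text{if }1\le\tau\le t\le\tau+1/d. \tag{9}$$

Call a random point *$t$-typical* if its law has a density with respect to $p_t$ whose $L^2(p_t)$ norm is at most $2$. For $\tau\le t$, data processing for the $\chi^2$ divergence gives $\int p_\tau^2/p_t\le(1-(1-\tau/t)^2)^{-d/2}$. So a point with law $p_\tau$ is $t$-typical when $1\le\tau\le t\le\tau+1/(2\sqrt d)$. The same is true for mixtures of such laws.

In particular, every point at which our estimators request $s_t$ or a product with $H_t$ is $t$-typical.

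On the unit octave, we realize $Y_0$ as $X$ plus an independent standard Gaussian vector, with $X\sim\mu$.

## 6 Proofs for Section 2

We first reduce both theorems to one octave. By convexity,
$$\mathrm{KL}\big(p_T\,\|\,\mathcal N(0,TI)\big)\le \frac{R^2}{2T}\le\frac{\epsilon^2}{32}.$$
Pinsker's bound $\mathbb E_p|\log(p/p')|\le \mathrm{KL}(p\|p')+\sqrt{2\mathrm{KL}(p\|p')}$ shows that the Gaussian approximation at time $T$ contributes at most $\epsilon/2$. By subadditivity, it suffices to prove, for every $\mu$,
$$\operatorname{err}(\hat D-D)\le\frac{\epsilon}{2K}. \tag{10}$$

The following lemma controls the oracle errors in both proofs.

**Lemma 1.** *Let $t\in[1,2]$, let $Y$ be $t$-typical, and let $v$ be a random unit vector. Suppose that $G$ in (4) is independent of $(Y,v)$. Then*
$$\mathbb E|\hat s_t(Y)-s_t(Y)|\le2\epsilon_{\rm sc},\qquad \mathbb E\big|\widehat{H_t(Y)v}-H_t(Y)v\big|\le Cd\sqrt{\epsilon_{\rm sc}} .$$

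*Proof.* The first bound is the Cauchy–Schwarz inequality.

For the second, put $t'=t+\rho^2$, $r=|\hat s_{t'}-s_{t'}|$ and $\kappa=\|\nabla^3\ell_{t'}\|$. For a function $F\ge0$, write $F_\theta(y)=(\mathbb E\,F(y+\theta\rho G)^2)^{1/2}$. If $|v'|\le1$, the density of $G+v'$ relative to $G$ has second moment at most $e$. Hence
$$\mathbb E\,F(y+\rho G+\rho v')\le2F_1(y).$$

With exact scores, (4) equals $\int_0^1H_{t'}(y+\rho G+\theta\rho v)v\,d\theta$. Compare this successively with $H_{t'}(y+\rho G)v$, then $H_{t'}(y)v$, then $H_t(y)v$. Given $Y=y$ and $v$, the expected error is at most
$$h(y)=\frac3\rho r_1(y)+2\rho\,\kappa_1(y)+\rho\sqrt d\int_0^1\kappa_\theta(y)\,d\theta+\int_t^{t'}\|\partial_\tau H_\tau(y)\|\,d\tau .$$
This bound does not depend on $v$.

By (7), $\kappa$ has $L^2(p_{t'})$ norm at most $Cd^{3/2}$, and $\|\partial_\tau H_\tau\|$ has $L^2(p_\tau)$ norm at most $Cd^2$. If $y\sim p_t$, then $y+\theta\rho G\sim p_{t+\theta^2\rho^2}$. Since $\rho^2\le1/d$, inequality (9) gives
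$$\|h\|_{L^2(p_t)}\le 3\epsilon_{\rm sc}/\rho+C\rho d^2\le Cd\sqrt{\epsilon_{\rm sc}}.$$
Finally, $\mathbb E\,h(Y)\le2\|h\|_{L^2(p_t)}$ because $Y$ is $t$-typical. ∎

### 6.1 Proofs for Section 2.1

*Proof of Proposition 2.1.* Let $\mathcal G_k=\sigma(Y_k,\dots,Y_n)$. The increments after time $t_k$ are independent of $(X,Y_k)$. So the law of $X$ given $\mathcal G_k$ is the posterior at $(t_k,Y_k)$. By (7),
$$u_k=\mathbb E[X-Y_n\mid\mathcal G_k],\qquad M_k=\mathbb E\big[(X-Y_n)(X-Y_n)^\top\mid\mathcal G_k\big].$$
Thus $\mathbb E[M_j\mid\mathcal G_k]=M_k$ for $j\le k$. Also $\mathbb E\|M_k\|_*^2\le\mathbb E|X-Y_n|^4\le12d^2$.

Let $\|\cdot\|_p$ be the Schatten norm with $p=1+1/\log(3d)\in(1,2)$. Then $\|A\|_p\le\|A\|_*\le e\|A\|_p$. The inequality of Ball, Carlen and Lieb [BCL94] states that, for $1\le p\le2$,
$$\tfrac12\big(\|A+B\|_p^2+\|A-B\|_p^2\big)\ge\|A\|_p^2+(p-1)\|B\|_p^2 .$$
Set $\Phi=\|\cdot\|_p^2$. The function $\theta\mapsto\Phi(A+\theta B)-(p-1)\theta^2\|B\|_p^2$ is continuous and midpoint convex, hence convex. Therefore
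$$\Phi(A+B)\ge\Phi(A)+\langle\nabla\Phi(A),B\rangle+(p-1)\|B\|_p^2 .$$

Apply this with $A=M_{k_i}$ and $B=M_{k_{i-1}}-M_{k_i}$. The linear term has mean zero. Summing over $i$ gives
$$\sum_i\mathbb E\|M_{k_i}-M_{k_{i-1}}\|_*^2\le\frac{e^2}{p-1}\,\mathbb E\,\Phi(M_{k_0})\le12e^2d^2\log(3d).\qquad∎$$

The next lemma is the Hutch++ analysis [MMMW21], based on the range finder of [HMT11]. We include a proof because our products are inexact.

**Lemma 2.** *Let $A$ be a fixed symmetric matrix. Suppose each product $Av$ is returned with error at most $\gamma|v|$, where the error may depend on all randomness drawn so far. Then $\mathrm{Tr}_m(A)=\operatorname{tr}A+\nu+\nu'$, where, conditionally on everything drawn before the call,*
$$\mathbb E\nu=0,\qquad\mathbb E\nu^2\le\frac{12\|A\|_*^2}{m^2}+18\gamma^2d,\qquad\mathbb E|\nu'|\le2\gamma d .$$

*Proof.* If $m\ge d$, take $\nu=0$. Otherwise, let $\nu'$ be the contribution of the product errors in step 3. Then $|\nu'|\le\gamma(d+\frac1m\sum_i|g_i|^2)$, which gives the last bound.

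The remaining error is
$$\nu=\frac1m\sum_i g_i^\top PAPg_i-\operatorname{tr}(PAP).$$
Given $P$, it is centered and has variance at most $2\|PA\|_F^2/m$.

Let $Q\in\mathbb R^{d\times m}$ contain orthonormal eigenvectors for the $m$ eigenvalues of largest modulus. Put $A_\perp=A(I-QQ^\top)$, so that $\|A_\perp\|_F^2\le\|A\|_*^2/m$.

Step 1 returns $A\Omega+E$, where $\|E\|_F\le\gamma\|\Omega\|_F$. Let $J=(Q^\top\Omega)^\dagger Q^\top$. Since $Q^\top\Omega J=Q^\top$ and $P(A\Omega+E)=0$,
$$PA=P\big(A_\perp-A_\perp\Omega J-EJ\big).$$

The formula for the mean of an inverse Wishart matrix gives $\mathbb E\|J\|_F^2=1$. Since $A_\perp\Omega$ is independent of $Q^\top\Omega$, we get $\mathbb E\|A_\perp\Omega J\|_F^2=\|A_\perp\|_F^2$.

Next, $\|\Omega\|_F$ is independent of $\Omega/\|\Omega\|_F$, and $J$ is homogeneous of degree $-1$ in $\Omega$. Hence
$$\mathbb E\big[\|\Omega\|_F^2\|J\|_F^2\big]=\frac{1}{\mathbb E\|\Omega\|_F^{-2}}\le\mathbb E\|\Omega\|_F^2\le3dm .$$
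Together these bounds give $\mathbb E\|PA\|_F^2\le6\|A\|_*^2/m+9\gamma^2dm$. ∎

For the midpoint rule we need an averaged bound on third derivatives. The direct moment bound is $O(d^3)$ at each time, which would not suffice.

**Lemma 3.** *Let $n\ge32d$, and let $G$ be an independent standard Gaussian vector. Then*
$$\sum_{k=1}^n\mathbb E\big(\mathcal T_{t_k}(Y_k)[G,G,G]\big)^2\le Cnd^2 .$$

*Proof.* **Step 1: truncation.** Fix $t\in[1,2]$ and $y\sim p_t$. Let $\zeta,\zeta'$ be conditionally independent copies given $y$, and set $\Xi=\max\{|\zeta|^2,|\zeta'|^2,\mathbb E_{t,y}U\}$.

We have $\mathbb Ee^{U/8}\le2^{d/2}$ and $|\zeta|^2\le2U+2\mathbb E_{t,y}U$. Jensen's inequality then gives $\mathbb Ee^{\Xi/32}\le3\cdot2^{d/2}$. On $\{\Xi>128d\}$ we have $\Xi^3\le Ce^{\Xi/32-2d}$. Therefore
$$\mathbb E\big[\Xi^3\mathbf 1\{\Xi>128d\}\big]\le C. \tag{11}$$

**Step 2: reduction to the covariance.** By Wick's formula,
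$$\mathbb E_G\,\mathcal T_t[G,G,G]^2=6\|\mathcal T_t\|_F^2+9\big|\mathbb E_{t,y}[|\zeta|^2\zeta]\big|^2 .$$

For the first term, note that $\|\mathcal T_t\|_F^2=\mathbb E_{t,y}\langle\zeta,\zeta'\rangle^3$ and $\|\Sigma_t\|_F^2=\mathbb E_{t,y}\langle\zeta,\zeta'\rangle^2$. Since $|\langle\zeta,\zeta'\rangle|\le\Xi$, inequality (11) gives
$$\mathbb E\|\mathcal T_t\|_F^2\le128d\,\mathbb E\|\Sigma_t\|_F^2+C.$$

For the second term, use $|\zeta|^2=U-2\langle\zeta,\bar\xi\rangle-|\bar\xi|^2$ and Cauchy–Schwarz:
$$\begin{aligned}\big|\mathbb E_{t,y}[|\zeta|^2\zeta]\big|^2&\le\|\Sigma_t\|\operatorname{Var}_{t,y}|\zeta|^2\\&\le2\|\Sigma_t\|\operatorname{Var}_{t,y}U+8|\bar\xi|^2\|\Sigma_t\|^2\\&\le(\operatorname{Var}_{t,y}U)^2+(1+8|\bar\xi|^2)\|\Sigma_t\|_F^2 .\end{aligned}$$
Here $\mathbb E(\operatorname{Var}_{t,y}U)^2\le\mathbb E(U-td)^4\le Cd^2$. Moreover $|\bar\xi|^2\le\Xi$ and $\|\Sigma_t\|_F\le\operatorname{tr}\Sigma_t\le\Xi$. Using (11) again, we obtain
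$$\mathbb E\,\mathcal T_t[G,G,G]^2\le Cd\,\mathbb E\|\Sigma_t\|_F^2+Cd^2. \tag{12}$$

**Step 3: summing the covariances.** We use a linear estimation argument in the spirit of [EM22]. Write $\Sigma_k=\Sigma_{t_k}(Y_k)$.

By the Brownian bridge formula, given $Y_k$, observing $Y_{k-1}$ is equivalent to observing $X$ with independent Gaussian noise of variance $t_kt_{k-1}/\eta\le4n$. The posterior mean is at least as accurate as the best affine estimator based on this observation. Hence
$$\mathbb E\operatorname{tr}\Sigma_{k-1}\le\mathbb E\operatorname{tr}\Sigma_k-\mathbb E\operatorname{tr}\big[\Sigma_k^2(\Sigma_k+4nI)^{-1}\big].$$
The subtracted terms sum to at most $\mathbb E\operatorname{tr}\Sigma_n\le2d$.

If $\operatorname{tr}\Sigma_k\le4n$, then $\|\Sigma_k\|_F^2\le8n\operatorname{tr}[\Sigma_k^2(\Sigma_k+4nI)^{-1}]$. Since $4n\ge128d$, the complementary event contributes at most $C$ to $\mathbb E\|\Sigma_k\|_F^2$, by (11). Thus $\sum_k\mathbb E\|\Sigma_k\|_F^2\le Cnd$. Summing (12) completes the proof. ∎

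*Proof of Theorem 1.* By the choice of $n$ and by (2), we have $n\ge32d\log^2n$ and $\epsilon_{\rm sc}\le n^{-6}$. Since $\sum_km_k=n+\frac n2\log_2n$, one octave uses $O(n\log n)$ queries. This gives the stated count.

We will show that
$$\operatorname{err}(\hat D-D)\le \frac{Cd\log n}{n}, \tag{13}$$
which implies (10) when the constant in the definition of $n$ is large enough. In Steps 1–3, $A_k$ and $B_k$ denote the quantities computed with exact scores.

**Step 1: a good event.** Let
$$\Gamma_k=\big\{|\langle Y_k-X,W_k\rangle|\le1,\ |W_k|\le1\big\}.$$
Let $\Gamma$ be the event that every $\Gamma_k$ holds and that $|s_k|,|u_k|\le n$ for all $k<n$. It depends only on $X$ and the path.

With $\theta^2=n/(4d)$, we have $\mathbb Ee^{\pm\theta\langle Y_k-X,W_k\rangle}=(1-\theta^2\eta t_k)^{-d/2}\le2$. Also $\mathbb Ee^{n|W_k|^2/4}=2^{d/2}$. Hence
$$\mathbb P(\Gamma_k^c)\le4e^{-\sqrt{n/(4d)}}+2^{d/2}e^{-n/4}\le Cn^{-2}.$$
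Since $\mathbb E|s_k|^2\le d$ and $\mathbb E|u_k|^2\le2d$, a union bound gives $\mathbb P(\Gamma^c)\le Cd/n$.

**Step 2: time moves.** By (8), $\mathbb E_{p_t}|\partial_t^2\ell_t|\le2d$ for $t\ge1$. Taylor's formula and (9) give
$$\mathbb E\big|\ell_{t_{k+1}}(Y_k)-\ell_{t_k}(Y_k)-\eta\,\partial_t\ell_{t_k}(Y_k)\big|\le2d\eta^2 .$$
These errors sum to at most $2d/n$.

**Step 3: space moves.** Put $t=t_{k+1}$ and $\psi_k(\alpha)=\langle s_t(Y_k+\alpha W_k),W_k\rangle$. The space move equals $\int_0^1\psi_k$.

Given $X$ and the path, the errors $A_k-\int_0^1\psi_k$ are independent and centered. The rule is exact for affine functions. Subtracting the tangent of $\psi_k$ at $0$ leaves a function bounded by $\int_0^1|\psi_k''|$. So the conditional variance of the $k$-th error is at most $\int_0^1\psi_k''(\alpha)^2d\alpha$, where
$$\psi_k''(\alpha)=t^{-3}\,\mathcal T_t(Y_k+\alpha W_k)[W_k,W_k,W_k].$$

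The point and the direction in this expression are dependent, so we change measure. Fix $\alpha$, and compare the law of $(X,\,Y_k+\alpha W_k,\,W_k)$ with the law of $(X,\,X+\sqrt t\,G',\,\sqrt\eta\,G)$, where $G,G'$ are independent standard Gaussian vectors. Writing $\beta=Y_k-X$, the density ratio is
$$\Big(\frac t{t_k}\Big)^{d/2}\exp\Big(\frac{|\beta+\alpha W_k|^2}{2t}-\frac{|\beta|^2}{2t_k}\Big).$$
On $\Gamma_k$ this is at most $e^{1/2}\cdot e^{3/2}$. Therefore
$$\mathbb E\big[\mathbf 1_{\Gamma_k}\psi_k''(\alpha)^2\big]\le e^2\eta^3\,\mathbb E\,\mathcal T_{t_{k+1}}(Y_{k+1})[G,G,G]^2 .$$
By Lemma 3,
$$\mathbb E\Big[\mathbf 1_\Gamma\Big(\sum_k\Big(A_k-\int_0^1\psi_k\Big)\Big)^2\Big]\le C\eta^3nd^2=\frac{Cd^2}{n^2}.$$

**Step 4: oracle errors.** For the analysis, consider a modified run. Any score used in $A_k$, $B_k$ or $u_k$ whose error exceeds $n^{-2}$ is replaced by its exact value. So is any product $H_t(y)v$ whose error exceeds $|v|/n$.

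By Lemma 1 and Markov's inequality, each score is replaced with probability at most $2n^{-4}$. Each product is replaced with probability at most $Cd/n^2$. So the actual and modified runs coincide except with probability $Cd\log n/n$.

In the modified run, on $\Gamma$, the score errors change $\sum_k(A_k+B_k)$ by at most $C/n$. Moreover, every product $\Delta_kv$ has error at most $\gamma|v|$, with $\gamma=C/n$.

**Step 5: traces.** Condition on $X$ and a path in $\Gamma$. Apply Lemma 2 to the successive calls in the modified run, obtaining errors $\nu_k$ and $\nu_k'$. By (6), $\omega_k\le1$ and $\sum_k\omega_k\le C\log n$. Hence
$$\mathbb E\Big[\mathbf 1_\Gamma\sum_k\omega_k|\nu_k'|\Big]\le \frac{Cd\log n}{n}.$$

The $\nu_k$ are martingale differences, and $\omega_k/m_k\le\eta$. Therefore
$$\mathbb E\Big[\mathbf 1_\Gamma\Big(\sum_k\omega_k\nu_k\Big)^2\Big]\le12\eta^2\sum_k\mathbb E\|\Delta_k\|_*^2+\frac{Cd\log n}{n^2}.$$

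For each fixed value of $m_k$ with $k\ge1$, the intervals $[k-m_k,k]$ are disjoint. We apply Proposition 2.1 once for each of the $\log_2n$ values. Together with $\mathbb E\|M_0\|_*^2\le12d^2$, this bounds the right side by $Cd^2\log^2n/n^2$.

Combining Steps 1–5 with (3), (5) and (6) proves (13). ∎

### 6.2 Proofs for Section 2.2

**Lemma 4.** *Let $\chi$ be a real random variable with $\mathbb Ee^{4|\chi|}\le3/2$. Let $g(z)$ be the sum of $\log\mathbb Ee^{z\chi}$ and a polynomial of degree at most two. Then the $q$-point Gauss–Legendre rule computes $\int_0^1g'$ with error at most $4^{-q}$.*

*Proof.* For complex $|z|<4$, we have $|\mathbb Ee^{z\chi}-1|\le1/2$. So $\log\mathbb Ee^{z\chi}=\sum_ja_jz^j$ is analytic and bounded by $1$ on this disc. Cauchy's estimate gives $|a_j|\le4^{-j}$.

The rule is exact up to degree $2q-1$. Its weights are positive and sum to one, so its error on any monomial is at most one. The total error is thus at most $\sum_{j>2q}j4^{-j}\le4^{-q}$. ∎

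*Proof of Theorem 2.* One octave uses $N_0=O(nq(m+d))=O(q^3d^{3/2})$ queries. This gives the stated count. It remains to prove (10).

**Step 1: good points.** For $t\in[1,2]$, put $\Lambda=|U-td|/(8\sqrt d)$. Call $y$ *good at time $t$* if $\mathbb E_{t,y}e^\Lambda\le e^q$. At a good point, Jensen's inequality gives
$$\mathbb E_{t,y}e^{\theta\Lambda}\le e^{\theta q}\qquad(0\le\theta\le1). \tag{14}$$

The moment generating function of $\chi_d^2$ gives $\mathbb Ee^\Lambda\le3$ when $y\sim p_t$. By the Markov and Cauchy–Schwarz inequalities, a $t$-typical point is good except with probability $4e^{-q/2}$.

The standard $\chi^2$ tail bound also gives $|W_k|^2\le\eta(2d+3q)\le d$, except with probability $e^{-q}$.

Thus, outside an event of probability $Cnm\,e^{-q/2}$, two properties hold. Every time move and every piece starts at a good point. Every piece has length $|w|\le1/(72q\sqrt d)$.

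**Step 2: quadrature errors.** Assume these two properties.

For a time move, $g$ is an affine function plus $\log\mathbb E_{t_k,y}e^{z\chi}$, where $\chi=-b(U-t_kd)/2$. Since $|b|\le\eta$, we have $4|\chi|\le16\eta\sqrt d\,\Lambda\le\Lambda/(3q)$. By (14),
$$\mathbb E_{t_k,y}e^{4|\chi|}\le e^{1/3}<3/2 .$$

For a piece, $g$ is a quadratic plus $\log\mathbb E_{t,y}e^{z\chi}$, where $\chi=\langle\xi,w\rangle/t$. Here $\sqrt U\le\frac12(\sqrt d+U/\sqrt d)\le2\sqrt d+4\Lambda$. So (14) gives
$$\mathbb E_{t,y}e^{4|\chi|}\le\exp\big(8|w|\sqrt d+16|w|q\big)\le e^{1/3}.$$

By Lemma 4, the total quadrature error with exact derivatives is at most $n(m+1)4^{-q}$.

**Step 3: oracle errors.** Each Hessian product enters $\hat D$ linearly, with a coefficient bounded by a constant. On the event of Step 1, so does each score on a piece.

For a squared norm in a time move, put $r=|\hat s_t-s_t|$. Then
$$\operatorname{err}\big(|\hat s_t|^2-|s_t|^2\big)\le\mathbb Er+\sqrt{2\,\mathbb Er\;\mathbb E|s_t|}\le Cd\sqrt{\epsilon_{\rm sc}},$$
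because $\mathbb Er\le2\epsilon_{\rm sc}$ and $\mathbb E|s_t|\le2\sqrt d$ at a $t$-typical point.

Lemma 1 and subadditivity now yield
$$\operatorname{err}(\hat D-D)\le Cnm\,e^{-q/2}+CN_0\,d\sqrt{\epsilon_{\rm sc}} .$$
The first term is at most $\epsilon/(4K)$ by the choice of $q$. The second is at most $\epsilon/(4K)$ by (2). This proves (10). ∎

## 7 Proofs for Section 3

### 7.1 Proofs for Section 3.1

*Proof of Corollary 3.1.* Integrating $\nabla\pi=-\pi\nabla V$ along segments gives
$$\tau:=\mathrm{TV}(\pi,p_\delta)\le\tfrac12\sqrt\delta\;\mathbb E|\langle\nabla V(X),G\rangle|\le\tfrac12\sqrt{\delta\mathcal I}=\frac{\epsilon}{200}.$$
Wherever $|\log(p_\delta/\pi)|>\epsilon/2$, we have $|p_\delta-\pi|\ge\epsilon p_\delta/4$. So this set has $p_\delta$-probability at most $8\tau/\epsilon\le0.04$.

Run the cheaper of the two estimators at the given point $x$, with accuracy $\epsilon/40$, and return $\log\hat Z=-V(x)-\hat\ell$.

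If $x\sim p_\delta$, then $|\hat\ell-\log p_\delta(x)|>\epsilon/2$ with probability at most $0.05$. Passing to the actual law of $x$ changes the failure probability by at most $0.05+\tau$. Since $\log Z=-V(x)-\log\pi(x)$, the total failure probability is below $1/4$. ∎

### 7.2 Proofs for Section 3.2

We use the self-similarity of Wishart matrices under adaptive queries, a technique of [BHSW20]. Let $\mathcal W(r,d)$ be the law of $GG^\top$ for a standard Gaussian matrix $G\in\mathbb R^{d\times r}$.

**Lemma 5.** *Let $W\sim\mathcal W(4d,d)$. An algorithm that uses at most $d/2$ adaptive products with $W$ estimates $\log\det W$ within $1/10$ with probability at most $2/5$.*

*Proof.* Fix the algorithm's randomness. By rotation invariance, we may assume that its first query reveals the first column of $W$.

For $W\sim\mathcal W(r,d)$, the Schur complement $W'$ of $W_{11}$ has law $\mathcal W(r-1,d-1)$ and is independent of the first column [Mui82, Theorem 3.2.10]. Moreover $\det W=W_{11}\det W'$. Given the first column, any further product with $W$ can be computed from one product with $W'$.

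Iterate this $m=\lfloor d/2\rfloor$ times, adding queries if necessary. We obtain
$$\log\det W=F+\log\det W'',$$
where $W''\sim\mathcal W(4d-m,d-m)$ is independent of the pair formed by $F$ and the output.

Continuing the same factorization shows that $\log\det W''$ is a sum of $d-m$ independent variables $\log\chi_r^2$ with $r\le4d$. Each has a log-concave density. Its variance is the trigamma function at $r/2$, which is at least $2/r$. So the sum is log-concave with variance at least $1/4$.

A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [LV07, Lemma 5.5]. Hence $\log\det W''$ lies in any fixed interval of length $1/5$ with probability at most $2/5$. ∎

*Proof of Theorem 3.* Let $A=W/(4d)$ with $W\sim\mathcal W(4d,d)$. By the standard bounds on the singular values of a Gaussian matrix, $I/5\preceq A\preceq3I$ with probability at least $1-2e^{-cd}$. On this event, set $S=A^{-1}-\delta I$. Then $I/6\preceq S\preceq5I$ and $p_\delta=\mathcal N(0,A^{-1})$. We simulate the algorithm using products with $A$, stopping it after $N$ queries.

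**The oracle.** With $\tau=t-\delta\ge0$, the score is $s_t(y)=-(I+\tau A)^{-1}Ay$. Put $E=I-(I+\tau A)/(1+3\tau)$, so that $0\preceq E\preceq\frac{14}{15}I$. Define
$$\hat s_t(y)=-\frac1{1+3\tau}\sum_{j=0}^{q-1}E^jAy=(I-E^q)\,s_t(y).$$
Since $t\,\mathbb E_{p_t}|s_t|^2\le d$, this oracle satisfies Assumption 1.1(b) for some $q=O(\log(d/\epsilon_{\rm sc}))$. Each answer costs $q$ products.

**The input point.** Truncating the binomial series about $\lambda=3$ gives a polynomial $\varphi$ of degree $O(\log d)$ with $|\sqrt\lambda\,\varphi(\lambda)-1|\le1/d$ on $[1/5,3]$. Take $x=\varphi(A)G$ for a standard Gaussian vector $G$. Given $A$ in the event above, the law of $x$ has KL divergence $O(1/d)$ from $p_\delta$. So its total variation distance from $p_\delta$ is $O(d^{-1/2})$.

**The reduction.** One more product gives $x^\top Ax$, and
$$\log\det A=2\log p_\delta(x)+x^\top Ax+d\log(2\pi).$$
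For large $d$, we therefore estimate $\log\det W$ within $1/10$ with probability at least $0.7$, using $Nq+O(\log d)$ products. By Lemma 5, this number exceeds $d/2$. This proves the first claim.

For normalizing constants, use the same construction with $\delta=0$. A query to $V$ or $\nabla V$ costs one product, and $\log\det A=d\log(2\pi)-2\log Z$. The same bound follows. ∎

## References

[BCL94] K. Ball, E. Carlen and E. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. 115 (1994).

[BDDD24] J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis, *Nearly d-linear convergence bounds for diffusion models via stochastic localization*, ICLR, 2024.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.

[CCDR26] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, *High-accuracy sampling for diffusion models and log-concave distributions*, arXiv:2602.01338.

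[CKMM25] S. Chewi, A. Kalavasis, A. Mehrotra and O. Montasser, *DDPM score matching and distribution learning*, arXiv preprint, 2025.

[DM21] P. Dharangutte and C. Musco, *Dynamic trace estimation*, NeurIPS, 2021.

[EM22] A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, IEEE Trans. Inform. Theory 68 (2022).

[GCB+19] W. Grathwohl, R. T. Q. Chen, J. Bettencourt, I. Sutskever and D. Duvenaud, *FFJORD: Free-form continuous dynamics for scalable reversible generative models*, ICLR, 2019.

[GLL20] R. Ge, H. Lee and J. Lu, *Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds*, STOC, 2020.

[GTC25] W. Guo, M. Tao and Y. Chen, *Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond*, arXiv:2502.04575.

[Hab67] S. Haber, *A modified Monte-Carlo quadrature II*, Math. Comp. 21 (1967).

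[HMT11] N. Halko, P.-G. Martinsson and J. Tropp, *Finding structure with randomness*, SIAM Rev. 53 (2011).

[Hut89] M. Hutchinson, *A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines*, Comm. Statist. Simulation Comput. 18 (1989).

[KBV23] X. Kong, R. Brekelmans and G. Ver Steeg, *Information-theoretic diffusion*, ICLR, 2023.

[LDDZ25] X. Liu, H. Du, W. Deng and R. Zhang, *Optimal stochastic trace estimation in generative modeling*, AISTATS, 2025.

[LV06] L. Lovász and S. Vempala, *Simulated annealing in convex bodies and an $O^\ast(n^4)$ volume algorithm*, J. Comput. System Sci. 72 (2006).

[LV07] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms 30 (2007).

[MMMW21] R. Meyer, C. Musco, C. Musco and D. Woodruff, *Hutch++: Optimal stochastic trace estimation*, SOSA, 2021.

[Mui82] R. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

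[SL19] R. Shen and Y. T. Lee, *The randomized midpoint method for log-concave sampling*, NeurIPS, 2019.

[SSK+21] Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole, *Score-based generative modeling through stochastic differential equations*, ICLR, 2021.

[WZZ22] D. Woodruff, F. Zhang and Q. Zhang, *Optimal query complexities for dynamic trace estimation*, NeurIPS, 2022.

[XP26] Z. Xun and E. Price, *Query lower bounds for diffusion sampling*, arXiv:2604.10857.
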